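# Spikes in the spectral boundary of the interacting TASEP: the half-filled ring and the open chain with boundary rates in (1/2, 1]

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generator of the Totally Asymmetric Simple Exclusion Process (TASEP) has a complex spectrum with a spiky boundary. The spikes have been derived for the free-fermion version of the generator, while the arguments for the interacting model rest on numerical input. We prove that they are present in the large-$L$ limit for every interaction strength $0<U\le1$, including the Markov generator $U=1$. There are $L$ spikes for the half-filled ring, and $L+1$ for the open chain with boundary rates in $(1/2,1]$. In both cases the rescaled spectrum converges to the same explicit convex set. We locate every tip up to an error $o(1)$, and determine the limit shape of the spikes, except at the stationary point of the limit curve when $U=1$. On a ring with any other limiting density in $(0,1)$, spikes persist near the left end of the spectrum, but for $U=1$ they disappear near the origin.

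## I. Introduction

The TASEP is a basic model of driven transport. Particles on a chain of $L$ sites jump to the right at unit rate whenever the target site is empty. Its generator is not Hermitian, and the boundary of its spectrum tells us how slowly a mode of a given frequency can decay.

Nakerst, Prosen and Haque [1] studied the spikes on this boundary, of which one sees $L$ for periodic (pbc) and $L+1$ for open boundary conditions (obc). They placed the generator in a family $H_U$ and derived the spikes at the free-fermion point $U=0$. For $U>0$ and pbc they fitted Gaussians to clusters of Bethe roots, and extrapolated from half-filled rings with $L\le22$. They left a Bethe ansatz explanation for obc open.

The other close work is by Prolhac [2, Sec. 4]. He observed numerically that, on the ring, the boundary eigenvalues have consecutive Bethe quantum numbers with at most one exception. Assuming this, he computed the limit curve and its peaked correction at half filling. Our curve $\partial K$ is his, and our function $G$ corresponds to his correction. What was missing is a proof that none of the exponentially many other Bethe states lies beyond this curve or fills the gaps between the peaks.

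We give such a proof, and extend it to obc. We write the displacement of an arbitrary eigenvalue from a tip as a sum of terms that all point into the spectrum. One term measures the change in size of the curve carrying the Bethe roots, and is controlled by convexity. The others are particle and hole excitations, and are controlled by the maximum principle.

The Bethe equations themselves are known. For pbc they go back to Refs. [3, 4]; see Ref. [5] for the determinantal eigenvectors and Refs. [6, 7] for completeness and the counting of solutions. For obc they are a form of the equations proposed by Crampé and Nepomechie [8] and used in Refs. [9, 10]. We prove the properties that we need.

Section II defines the generator and states the results. Section III establishes the two inequalities, and Sec. IV the asymptotics of the Bethe roots. They are combined in Sec. V. Other densities are treated in Sec. VI, and Sec. VII lists what remains open. Appendices A and B derive the Bethe equations.

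## II. Generator matrix of TASEP

This section fixes the notation and states the three theorems.

### A. Periodic and open boundary conditions

As in Ref. [1], let $H_U=H_0+U\mathcal I$. The off-diagonal matrix $H_0$ contains the jump rates, and the diagonal matrix $\mathcal I$ contains minus the escape rates. Fix $0<U\le1$ and put $g=1/U=e^\gamma$. We denote by $\sigma_L$ the spectrum of
$$H(g)=H_U/U=gH_0+\mathcal I .$$

Except in Theorem 3 and Sec. VI, our asymptotic statements concern the following two cases.

* **pbc:** a ring of $L=2n$ sites with $N=n$ particles. Put $M=L$.
* **obc:** particles enter at site $1$ with rate $\alpha$ and leave from site $L$ with rate $\beta$, where $\alpha,\beta\in(1/2,1]$ are fixed. Put $M=n=L+1$.

Constants $C$ may depend on $U,\alpha,\beta$, but not on $L$ or on the eigenvalue.

### B. Spectrum

Let $\mathbb H=\{\operatorname{Re}\eta>0\}$. For $\eta\in\overline{\mathbb H}$ put $c=e^{-\eta}$ and $\phi=\arccos c$, with the principal branch. Define
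$$u=\tfrac i2\tan\phi,\qquad \Lambda=\frac{\tan\phi-\phi}{2\pi},\qquad F=\frac2\pi\int_0^\eta\phi,\qquad \kappa=\frac{\Lambda'}{F'}=\frac{\tan\phi}{4\phi}.$$
Primes denote $d/d\eta$, and $\kappa(0)=1/4$. For pbc let $R=1$. For obc let
$$R=\frac{(1-A_1c^2)(1-A_2c^2)}{1-c^2},\qquad A_1=4\alpha(1-\alpha),\quad A_2=4\beta(1-\beta).$$
With $\log R=0$ at $c=0$, set
$$\Lambda_1=-\frac1{4\pi}\int_0^\eta\frac{\phi'\log R}{c^2},\qquad F_1=-\frac1\pi\int_0^\eta\phi'\log R,\qquad \Delta=\Lambda_1-\kappa F_1 .$$

We show in Sec. III that $F(\eta_t)=\gamma+it$ has a unique solution $\eta_t\in\overline{\mathbb H}$ for each real $t$. We also show that $\Lambda(\eta_t)$ traces the boundary of a strictly convex set $K$, with outer normal $\kappa(\eta_t)\neq0$. The $M$ *tips* are
$$T_k=M\Lambda(\eta_t)+\Delta(\eta_t),\qquad t=2\pi k/M,\quad k\in\mathbb Z/M\mathbb Z .$$
Since $\frac d{dt}\Lambda(\eta_t)=i\kappa(\eta_t)$, their spacing is of order one:
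$$T_{k+1}-T_k=2\pi i\,\kappa(\eta_t)+o(1).\tag{1}$$
Let $d(E)$ be the signed distance from $E$ to the boundary of the convex hull of the tips, counted positive inside.

**Theorem 1.** *For pbc and obc as above, the following hold as $L\to\infty$.*

*(a) The spectrum lies within distance $C$ of $MK$, and $\sigma_L/M\to K$ in Hausdorff distance.*

*(b) $\max_k\operatorname{dist}(T_k,\sigma_L)\to0$.*

*(c) Uniformly in $E\in\sigma_L$, we have $\min_k|E-T_k|\le C\,d(E)+o(1)$.*

So the spectrum reaches the boundary of its convex hull at exactly $M$ places. These are separated by empty bays whose depth stays bounded below.

To describe a single spike, define
$$G_\eta(s)=\frac{u(\eta-is)}{\kappa(\eta)}-2i\phi(\eta-is).$$
Let $\Sigma_t$ be the closure of the set of sums
$$2\pi il+G_{\eta_t}(s_1)+\dots+G_{\eta_t}(s_p),\qquad l\in\mathbb Z,\quad p\ge0,\quad s_i\in[0,\pi].$$
We say that sets $S_L$ converge to $S$ if each point of $S$ is a limit of points $x_L\in S_L$, and each accumulation point of any sequence $x_L\in S_L$ lies in $S$.

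**Theorem 2.** *For pbc and obc as above, let $2\pi k/M\to t$. If $U=1$, assume $t\notin2\pi\mathbb Z$. Then $(T_k-\sigma_L)/\kappa(\eta_t)$ converges to $\Sigma_t$.*

**Theorem 3.** *Consider the ring with $N/L\to\rho_\infty\in(0,1)$, where $\rho_\infty\ne1/2$.*

*(a) For each $0<U\le1$ there are $t_0,C>0$ with the following property. Let $2\pi k/L\to t$ with $|t-\pi|\le t_0$, and define $T_k$ and $\kappa$ as in Sec. VI. Then $(T_k-\sigma_L)/\kappa$ converges to a $2\pi i$-periodic set. This set contains an arc issuing from $0$ and lies in $2\pi i\mathbb Z+\{|W|\le C\operatorname{Re}W\}$.*

*(b) For $U=1$, every point of the imaginary axis is a limit of eigenvalues.*

The value $t=\pi$ corresponds to the left end of the spectrum. Part (b) contrasts with half filling, where Theorem 1 shows that the limit points on the imaginary axis are exactly $i\pi\mathbb Z/2$.

## III. The limit curve and its excitations

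Section III A proves convexity, and Sec. III B shows that excitations point inward. We use $\phi'=\cot\phi$ and
$$u(\eta-i\pi)=-u(\eta),\qquad\phi(\eta-i\pi)=\pi-\phi(\eta).\tag{2}$$
For $\eta=-i\tau$ with $0\le\tau\le\pi$, solving $\cos\phi=e^{i\tau}$ gives
$$\sin\operatorname{Re}\phi=q,\quad \operatorname{Im}\phi=-\operatorname{arsinh}q,\quad\tan\phi=\sqrt2\,q\,e^{-i(\tau/2+\pi/4)},\qquad q=\sqrt{\sin\tau}.\tag{3}$$

### A. Convexity

We have $\operatorname{Re}F'>0$ on $\overline{\mathbb H}\setminus2\pi i\mathbb Z$, so $F$ is injective. The function $F-\eta$ is bounded and $2\pi i$-periodic. By Eq. (3) and conjugation, $\operatorname{Re}F<0$ on $i\mathbb R\setminus2\pi i\mathbb Z$. Hence $F(\mathbb H)\supset\overline{\mathbb H}\setminus2\pi i\mathbb Z$, and $\eta_t$ exists and is continuous in $t$. It lies in $\mathbb H$ unless $\gamma=0$ and $t\in2\pi\mathbb Z$. Near the origin,
$$\phi\sim\sqrt{2\eta},\qquad F\sim\tfrac{4\sqrt2}{3\pi}\,\eta^{3/2}.\tag{4}$$

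Put $\Omega_p=(\phi-\sin\phi\cos\phi)/(\phi^p\sin^2\phi)$. Differentiation gives
$$\partial_sG_\eta(0)=2\Omega_0,\qquad(\log\kappa)'=\Omega_1,\qquad \frac{d\log\kappa}{dF}=\frac\pi2\Omega_2.\tag{5}$$

**Lemma 1.** *On $\mathbb H$ we have $\operatorname{Re}\Omega_p>0$ for $p=0,1,2$. Moreover $|\arg\Omega_2|\le\max\{\pi/4,|\arg(1+c)|\}$.*

*Proof.* By conjugation, assume $\operatorname{Im}c\ge0$. The angles $\vartheta_\pm=\pm\arg(1\pm c)$ are nonnegative, and their sum is less than $\pi/2$. Along the straight segment,
$$\phi=\int_c^1\frac{dx}{\sqrt{1-x^2}},\qquad\phi-\sin\phi\cos\phi=2\int_c^1\sqrt{1-x^2}\,dx .$$
On this segment $\arg dx=\arg(1-x)=-\vartheta_-$ and $0\le\arg(1+x)\le\vartheta_+$. Therefore
$$\arg\Omega_p=-\vartheta_++\tfrac{p-1}2\vartheta_-+x_1+px_2\qquad\text{for some }x_1,x_2\in[0,\vartheta_+/2].$$
Both claims follow. ∎

The function $\log\kappa-\eta$ is periodic. By Lemma 1, $\arg\kappa(\eta_t)$ therefore increases strictly, by $2\pi$ per period. Thus the closed $C^1$ curve $\Lambda(\eta_t)$, with tangent $i\kappa(\eta_t)$, is strictly convex.

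We also need the level sets of $\arg\kappa=\operatorname{Im}\log\kappa$, which we call *normal curves*. By Lemma 1, each one meets every vertical line in $\mathbb H$ exactly once, and transversally. Along it, both $|\kappa|$ and $\operatorname{Re}F$ increase with $\operatorname{Re}\eta$. The normal curve ending at $0$ is the positive real axis.

### B. Excitations point inward

We have $G_\eta(0)=0$, and Eq. (2) gives $G_\eta(\pi-s)+2\pi i=-G_\eta(-s)$. Put $\hat G=G$ for $s\le\pi/2$ and $\hat G=G+2\pi i$ for $s>\pi/2$. Then $\hat G$ vanishes at both ends of $[0,\pi]$.

**Lemma 2.** *If $0<s<\pi$ and $\eta\in\mathbb H\cup\{0\}$, then $\operatorname{Re}G_\eta(s)>0$. The curve $\{\eta_t\}$ has a closed periodic neighbourhood $\mathcal N$ in $\overline{\mathbb H}$ such that, for $\eta\in\mathcal N$,*
$$|\hat G_\eta(s)|\le C\operatorname{Re}G_\eta(s),\qquad 0\le s\le\pi.\tag{6}$$

*Proof.* Fix $s$. As a function of $c$, $G_\eta(s)$ is analytic in the unit disc. It is continuous up to the boundary except at $c=-1$, where it is $O(|1+c|^{-1/2})$. So it belongs to the Hardy space $H^1$ and is the Poisson integral of its boundary values. Since $\operatorname{Re}G_{\bar\eta}(\pi-s)=\operatorname{Re}G_\eta(s)$, it suffices to examine $\eta=-i\tau$ with $0\le\tau<\pi$.

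Take $\tilde\tau\in[0,\pi]$, and put $\omega=(\tilde\tau-\tau)/2$ and
$$\ell=\frac{\operatorname{arsinh}q}{q}=\int_0^1\frac{dx}{\sqrt{1+x^2\sin\tau}}\le1 .$$
Define $\tilde q,\tilde\ell$ in the same way from $\tilde\tau$. Equation (3) gives
$$\operatorname{Re}G_{-i\tau}(2\omega)=2\tilde q\,J,\qquad J=\frac{\operatorname{Re}\phi(-i\tau)}q\,\sin\omega+\ell\cos\omega-\tilde\ell .$$
Here $\operatorname{Re}\phi/q\ge1$, and $\ell$ decreases in $\sin\tau$ with slope at most $1/6$ in absolute value. Because $\operatorname{Re}G(s)=-\operatorname{Re}G(s-\pi)$, we must show that $J$ has the sign of $\omega$.

If $\omega<0$, then
$$J\le-|\sin\omega|+|\ell-\tilde\ell|\le-\tfrac23|\sin\omega| .$$
If $\omega>0$, then $1-\cos\omega\le\frac{2\omega}\pi\sin\omega$, and
$$\sin\tau-\sin\tilde\tau=-2\cos\tfrac{\tau+\tilde\tau}2\,\sin\omega\le\tau\sin\omega .$$
Hence
$$J\ge\Big(1-\frac{\tilde\tau-\tau}\pi-\frac\tau6\Big)\sin\omega\ge\Big(1-\frac{\tilde\tau}\pi\Big)\sin\omega .$$
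The boundary values are thus nonnegative, and positive near $\eta=0$. This proves the first claim.

By compactness, it remains to check Eq. (6) near $s=0$ and $s=\pi$. On compact subsets of $\mathbb H$ it follows from $\operatorname{Re}\Omega_0>0$. Near $\eta=0$, the function $1/\kappa=4-\frac83\eta+\dots$ is analytic. So for small real $s$,
$$G_\eta(s)=u(\eta-is)\Big[\frac1{\kappa(\eta)}-\frac1{\kappa(\eta-is)}\Big]=\tfrac43\,s\sqrt{2(\eta-is)}\,(1+o(1)).$$
The square root has argument at most $\pi/4$ in absolute value. Positive $s$ covers the end $0$, and negative $s$ covers the end $\pi$. ∎

## IV. TASEP by Bethe ansatz

Section IV A puts the two sets of Bethe equations in a common form. Sections IV B and IV C evaluate them for large $L$.

### A. Bethe equations

For a complex variable $u$, write $w=u-\frac12$, $z=u+\frac12$ and $y=w/z$.

On a ring with $0<N<L$, a Bethe solution is a choice of $N$ of the $L$ roots of $w^Nz^{L-N}=Y$, counted with multiplicity, such that
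$$g^L\prod_j y_j=(-1)^{N-1}Y,\qquad\prod_j z_j^L=g^{LN}.\tag{7}$$
Its energy is $E=\sum_jw_j$. For $Y\ne0$ the second condition follows from the first.

For obc put $a=\alpha-\frac12$ and $b=\beta-\frac12$. A Bethe solution consists of $u_1,\dots,u_{L+2}$ and $B$ such that
$$\begin{gathered}\prod_j(u^2-u_j^2)=P(u):=(wz)^L(u^2-a^2)(u^2-b^2)-Bu^2,\\ \prod_j u_j=2^{-L}ab,\qquad\prod_j z_j=\alpha\beta g^{L+1}.\end{gathered}\tag{8}$$
Its energy is $E=\frac12\big(\sum_ju_j-\frac L2-a-b\big)$.

**Proposition 1.** *For $g\neq0$, every eigenvalue of $H(g)$ is the energy of a Bethe solution. Conversely, the energy of a solution is an eigenvalue if $|Y|>N^N(L-N)^{L-N}/L^L$ (ring), or if $P$ has simple roots (obc).*

The proof is in the appendices.

In the two cases of Sec. II A, the roots come in pairs $\pm u$. With $X=1-4u^2$, the pairs correspond to the solutions of
$$X^nR=Z,\tag{9}$$
where $Z$ is a constant and $R$ is evaluated at $c^2=1/X$. For obc this reads $X^L(X-A_1)(X-A_2)=Z(X-1)$, which has $n+1$ solutions. If $Z=0$ and $g\ge1$, then $E=0$.

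Let $Z\ne0$, and choose a reference root $v_j$ from each pair. For obc, put $m_j=0$ or $1$ according as $u_j=v_j$ or $u_j=-v_j$. For pbc, put $m_j=0$ if only $v_j$ is used, $m_j=2$ if only $-v_j$ is used, and $m_j=1$ otherwise. With $\mu=M/n$, the Bethe equations give
$$\begin{gathered}E=\frac\mu2\sum_j(v_j-v_j^0)-\sum_jm_jv_j,\\ g^M=\prod_j\Big(\frac{z(v_j)}{z(v_j^0)}\Big)^{\mu}\big(-y(v_j)\big)^{m_j}.\end{gathered}\tag{10}$$
Here all $v_j^0$ equal $\frac12$, except that for obc two of them are $a$ and $b$. For pbc we used $\prod_j(wz)(v_j)=(-1)^{n-1}Y$. The only remaining condition fixes the parity of $\sum m_j$, which is even for pbc.

For fixed $g$, the quantity $|Z|^{1/n}$ is bounded. Otherwise, by Rouché's theorem, all solutions of Eq. (9) would be large, apart from one near $X=1$ for obc. This would contradict the value of $\prod|z_j|$.

### B. Location of the Bethe roots

For $|Z|\ge1$ write $Z=-e^{2n\eta}$, which determines $\eta\in\overline{\mathbb H}$ modulo $i\pi/n$. Put
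$$\theta_j=\eta-i\pi(j-\tfrac12)/n,\qquad 1\le j\le n.$$

**Lemma 3.** *Let $\operatorname{Re}\eta$ be bounded. The reference roots can be chosen so that Eq. (10) becomes*
$$E=M\Lambda(\eta)+\Lambda_1(\eta)-\sum_{j\le n}m_ju(\theta_j)+r_1,\tag{11}$$
$$M\gamma\equiv MF(\eta)+F_1(\eta)-2i\sum_{j\le n}m_j\phi(\theta_j)+r_2\pmod{2\pi i}.\tag{12}$$
*The errors are uniformly $O(1)$, and they are $o(1)$ if $\sum m_j=o(L)$.*

*Fix $m_1,\dots,m_n$, with even sum for pbc. For large $L$ and $\operatorname{Re}\eta>L^{-3/4}$, the errors are analytic in $\eta$, and every solution of Eq. (12) gives an eigenvalue.*

*Proof.* At the point $u(\theta)$ we have $X=e^{2\theta}$, $-y=e^{-2i\phi}$ and $\log z=\theta+i\phi-\log2$. Let $D=\operatorname{dist}(\theta,i\pi\mathbb Z)$ and $\epsilon=L^{-3/4}$. Each of the functions $f=u,\phi,\log z$ satisfies
$$f'=O(D^{-1/2}),\qquad f''=O(D^{-3/2}).$$
Also $\log R=O(1+|\log D|)$ and $(\log R)'=O(1/D)$.

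Suppose $D(\theta_j)\ge\epsilon$. These functions continue analytically to the disc of radius $\epsilon/2$ about $\theta_j$, and $\theta\mapsto\theta_j-\log R(\theta)/2n$ is a contraction of that disc. Its fixed point is
$$\tilde\theta_j=\theta_j-\frac{\log R(\theta_j)}{2n}\big(1+O(L^{-1/4})\big).$$
These points give distinct simple solutions of Eq. (9), and we take $v_j=u(\tilde\theta_j)$.

Conversely, a solution with $|X-1|\ge8\epsilon$ has $|X|\ge1-O(L^{-1}\log L)$, and hence $\log R=O(\log L)$. It is therefore one of these fixed points. The remaining $O(L^{1/4})$ roots, and the omitted $\theta_j$, all have $u=O(L^{-3/8})$. Matching them with each other costs $O(L^{-1/8})$ in Eqs. (11) and (12). For obc one root $v_{n+1}$ is left over, and it has $z=\frac12+o(1)$.

The midpoint rule now gives, with logarithms taken modulo $2\pi i$,
$$\sum_{j\le n}f\big|_{v_j}=\frac n\pi\int_0^\pi f(\eta-is)\,ds-\frac1{2\pi}\int_0^\pi(f'\log R)(\eta-is)\,ds+o(1).$$
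The integrals are
$$\frac1\pi\int u=2\Lambda+\frac12,\qquad\frac1\pi\int\log z=F,$$
and, for obc,
$$-\frac1{4\pi}\int u'\log R=\Lambda_1+\frac{a+b}2-\frac14,\qquad-\frac1{2\pi}\int(\log z)'\log R=F_1+\log(2\alpha\beta).$$
In each identity the $\eta$-derivatives agree by Eq. (2). At $\eta=0$, the first two are the mean value property for $u=\frac12\sqrt{1-X}$ and for $\log z$ on $|X|=1$. The last two follow from $\int\log R\,ds=0$ and
$$\int_0^\pi\log(1-A_1\cos^2\phi)\,d\phi=2\pi\log\alpha,\qquad\int_0^\pi\frac{\log(1-A_1\cos^2\phi)}{\cos^2\phi}\,d\phi=4\pi(\alpha-1),$$
which hold for $\frac12\le\alpha\le1$.

In the terms containing $m_j$, replacing $\tilde\theta_j$ by $\theta_j$ costs $O\big(L^{-1}D^{-1/2}(1+|\log D|)\big)$ each. These costs sum to $O(1)$ over all indices, and to $o(1)$ over any $o(L)$ of them.

Finally, for $\operatorname{Re}\eta>\epsilon$ no index is omitted, so all roots are simple and analytic in $\eta$. For obc the parity condition only fixes $m_{n+1}$. Proposition 1 therefore applies. ∎

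### C. The remaining solutions

**Lemma 4.** *For large $L$, Bethe solutions with $|Z|\le1$ exist only if $\gamma=0$, and they have $E=o(1)$.*

*Proof.* Take $v_j=\frac12\sqrt{1-X_j}$ with $\operatorname{Re}v_j\ge0$. We first show that
$$\sum(v_j-v_j^0)=o(1),\qquad\sum\log|z(v_j)/z(v_j^0)|=o(1).$$
Put $Z_0=\frac12\inf_{|X|=1}|R|>0$.

If $|Z|\le Z_0$, Rouché's theorem puts all $X_j$ in the unit disc. By the argument principle, for $f=v$ or $f=\log z$ the sum of differences equals
$$-\frac1{2\pi i}\oint_{|X|=1}\frac{df}{dX}\,\log\Big(1-\frac{Z}{X^nR}\Big)\,dX .$$
Expanding the logarithm and applying the Riemann–Lebesgue lemma shows that this is $o(1)$, uniformly in $Z$.

If $Z_0\le|Z|\le1$, write $Z=-|Z|e^{2n\eta}$ with $\eta$ imaginary and $|\eta|\le\pi/2n$. Repeat the proof of Lemma 3 with $R/|Z|$ in place of $R$. The quantities $M\Lambda$, $MF$, $\Lambda_1$ and $F_1$ are $o(1)$ at $\eta$. So is the additional term $\frac1{2\pi}\log|Z|\int f'\,ds$, because $u$ and $\log z$ each take the same value at $0$ and $-i\pi$.

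Equation (10) now gives $M\gamma=\sum m_j\log|y(v_j)|+o(1)$. Since $\log|y(v_j)|\le-C^{-1}\operatorname{Re}v_j$, this forces $\gamma=0$ and $\sum m_j\operatorname{Re}v_j=o(1)$. In both ranges of $Z$ we have $|\arg v_j|\le\pi/4+o(1)$, apart from roots whose moduli sum to $o(1)$. Hence $\sum m_jv_j=o(1)$, and $E=o(1)$. ∎

## V. Spectral boundary

Section V A confines all eigenvalues, and Sec. V B constructs eigenvalues. Together they prove Theorem 1. Section V C proves Theorem 2.

### A. Empty bays

Put $\nu_t=\kappa(\eta_t)/|\kappa(\eta_t)|$.

**Proposition 2.** *All $E\in\sigma_L$ and all $t$ satisfy $\operatorname{Re}[\bar\nu_t(E-M\Lambda(\eta_t))]\le C$.*

*Suppose that $E$ and $t$ depend on $L$, and that $E-M\Lambda(\eta_t)$ stays bounded. Then*
$$E=T_k-\kappa(\eta_t)W+o(1),\qquad|W|\le C\operatorname{Re}W,\tag{13}$$
*where $W$ and $2\pi k-Mt$ are bounded. The constant $C$ does not depend on the bound assumed.*

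*Proof.* If $|Z|\le1$, Lemma 4 gives both claims, with $T_0=0$ and $W=0$.

Let $|Z|>1$. Let $\zeta$ be the point on the normal curve of $\eta_t$ with $\operatorname{Re}\zeta=\frac1{2n}\log|Z|$. In Lemma 3 choose $\eta$ with $|\eta-\zeta|\le\pi/2n$. Then $\theta_j=\zeta-is_j$ with $s_j\in[0,\pi]$.

Subtract $\kappa(\zeta)$ times Eq. (12) from Eq. (11). The derivative of $\Lambda-\kappa(\zeta)F$ is uniformly continuous and vanishes at $\zeta$, so replacing $\eta$ by $\zeta$ costs $o(1)$. For some integer $k$ we obtain
$$E=M\Lambda(\eta_t)+\Delta(\zeta)+\kappa(\zeta)\big[i(2\pi k-Mt)-W_0-W_1\big]+r,\tag{14}$$
where
$$W_0=M\int_\zeta^{\eta_t}\Big(\frac{|\kappa|}{|\kappa(\zeta)|}-1\Big)dF,\qquad W_1=\sum_{j\le n}m_j\hat G_\zeta(s_j).$$
The integral runs along the normal curve, and $r$ obeys the same bounds as $r_1$ and $r_2$.

Because $|\kappa|$ and $\operatorname{Re}F$ increase together, $\operatorname{Re}W_0\ge0$, on whichever side of $\eta_t$ the point $\zeta$ lies. By Lemma 2, $\operatorname{Re}W_1\ge0$. Since $\kappa(\zeta)=|\kappa(\zeta)|\nu_t$, the first claim follows.

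Under the second hypothesis, $|\kappa(\zeta)|\operatorname{Re}(W_0+W_1)$ is bounded. By Lemma 1 and $\kappa'(0)\ne0$, we may shrink $\mathcal N$ so that $|\kappa'|\ge C^{-1}$ there, and
$$|dF|\le C\,|d\operatorname{Re}F|\quad\text{along normal curves in }\mathcal N.\tag{15}$$

We claim that $\zeta-\eta_t\to0$. Suppose instead that $|\zeta-\eta_t|\ge\delta$ along a subsequence, with $\delta>0$ small. Follow the normal curve from $\eta_t$ towards $\zeta$ until it reaches distance $\delta/2$. On this piece $\big||\kappa|-|\kappa(\zeta)|\big|$ is bounded below. The change of $\operatorname{Re}F$ is also bounded below, by Eq. (15) and the uniform continuity of $F^{-1}$. Then $|\kappa(\zeta)|\operatorname{Re}W_0$ grows like $M$, a contradiction.

It follows that $\operatorname{Re}W_0$ and $\operatorname{Re}W_1$ are bounded. By Lemma 2, for each $\delta>0$ only boundedly many $j$ have $m_j\ne0$ and $s_j\in[\delta,\pi-\delta]$. Thus $\sum m_j=o(L)$, and $r=o(1)$.

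By Eqs. (6) and (15), $W=W_0+W_1$ satisfies $|W|\le C\operatorname{Re}W$, and so is bounded. Equation (14) then shows that $2\pi k-Mt$ is bounded. Consequently
$$T_k=M\Lambda(\eta_t)+\Delta(\eta_t)+i\kappa(\eta_t)(2\pi k-Mt)+o(1),$$
and Eq. (14) becomes Eq. (13). ∎

The first claim places $\sigma_L$ within distance $C$ of $MK$.

*Proof of Theorem 1(c).* The set of tips is within Hausdorff distance $O(1)$ of $M\partial K$. Hence $\min_k|E-T_k|\le d(E)+C_1$ for all $E\in\sigma_L$, with a constant $C_1$. This settles the case $d(E)\ge C_1$.

In the other case Eq. (13) applies. Write $\kappa=\kappa(\eta_t)$. By Eq. (1), the convex hull of the tips contains $T_k+2\pi il\kappa+o(1)$ for each fixed $l$. Since $\partial K$ is $C^1$, it also contains $T_k-x\kappa$ for each large fixed $x$. Therefore $d(E)\ge|\kappa|\operatorname{Re}W-o(1)$. With Eq. (13), this gives $|E-T_k|\le C\,d(E)+o(1)$. ∎

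### B. Tips and bulk

*Proof of Theorem 1(b).* Let $t=2\pi k/M\in[-\pi,\pi]$. If $\gamma=k=0$, then $T_0=0$ is the stationary eigenvalue. Otherwise take $m_1=\dots=m_n=0$, and use the variable $x=M(F(\eta)-\gamma-it)$. Equation (12) holds if
$$x+F_1(\eta)+r_2=0 .$$

On the unit disc about $-F_1(\eta_t)$ we have $\eta=\eta_t+o(1)$ and $\operatorname{Re}\eta\ge C^{-1}L^{-2/3}$. This is clear unless $\eta_t\to0$. In that case $\gamma=0$, $F_1(\eta_t)\to0$ and $|x|\le2$. So $MF=2\pi ik+x$ has modulus at least $4$ and argument at most $2<3\pi/4$ in absolute value, and Eq. (4) gives the bound.

Lemma 3 and Rouché's theorem now yield a solution $x=-F_1(\eta_t)+o(1)$. Its eigenvalue is
$$M\Lambda(\eta_t)+\kappa(\eta_t)x+\Lambda_1(\eta_t)+o(1)=T_k+o(1).\qquad∎$$

*Proof of Theorem 1(a).* It remains to approximate each interior point of $K$. For $p\in[0,1]$, choose $m_j\in\{0,\mu\}$ evenly spread with mean $\mu(1-p)/2$. After division by $M$, the right sides of Eqs. (11) and (12) converge locally uniformly in $\mathbb H$ to
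$$\Lambda^{(p)}=p\Lambda-\frac{1-p}4,\qquad F^{(p)}=pF+(1-p)\Big(\eta-\log2-\frac{i\pi}2\Big).$$

The function $\operatorname{Re}F^{(p)}$ increases strictly along horizontal lines, and it is at most $-(1-p)\log2$ on $i\mathbb R$. So $\operatorname{Re}F^{(p)}=\gamma$ defines a periodic curve that depends continuously on $p$ and lies in $\mathbb H$ for $p<1$. The images of these curves under $\Lambda^{(p)}$ contract $\partial K$ to the point $-1/4$. They therefore cover $K$.

For $p<1$, Rouché's theorem gives a solution of Eq. (12) within $o(1)$ of any given point of the curve. The corresponding $E/M$ converges to the value of $\Lambda^{(p)}$ at that point. ∎

### C. Shape of the spikes

*Proof of Theorem 2.* Here $\eta_t\in\mathbb H$. Given finitely many angles $s_i$, set $m_j=1$ at distinct indices whose angles tend to them, and $m_j=0$ elsewhere. For pbc, add the angle $0$ if parity requires it. The argument for Theorem 1(b) gives a solution with
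$$x=-F_1(\eta_t)+2i\sum_i\phi(\eta_t-is_i)+o(1).$$
Its eigenvalue is $T_k-\kappa(\eta_t)\sum_iG_{\eta_t}(s_i)+o(1)$. Shifting $k$ and using Eq. (1), we obtain every point of $\Sigma_t$ as a limit.

Conversely, let $E=T_k+O(1)$ and $t_L=2\pi k/M$. Lemma 4 excludes $|Z|\le1$. The proof of Proposition 2, applied at $t_L$, gives $\zeta\to\eta_t$. Since $\operatorname{Re}\Omega_0>0$, it also gives
$$\sum_jm_j\min(s_j,\pi-s_j)=O(1).\tag{16}$$

It follows that $\sum m_j=O(\sqrt L)$. By Eq. (2), $\sum m_ju(\theta_j)=m\,u(\zeta)+O(1)$ for an integer $m=O(\sqrt L)$. Because $u=i\pi\Lambda'$, Eq. (11) becomes
$$E=M\Lambda(\zeta-i\pi m/M)+O(1).$$
As $\Lambda'(\eta_t)\ne0$, this forces $\operatorname{Re}\zeta=\operatorname{Re}\eta_{t_L}+O(1/L)$. Both points lie on one normal curve, so $\zeta=\eta_{t_L}+O(1/L)$ and $W_0=O(1/L)$.

By Eq. (16), replacing $\hat G_\zeta$ by $\hat G_{\eta_t}$ changes $W_1$ by $o(1)$. Equation (14) then places $(T_k-E)/\kappa(\eta_t)$ within $o(1)$ of $\Sigma_t$. ∎

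A sum with small real part can only use angles close to $0$ or $\pi$. So each spike in Theorem 2 ends in a cusp, which by Eq. (5) makes the angle $\arg\Omega_0(\eta_t)$ with the normal. This quantifies the bending of the spikes seen in Ref. [1]. As $U\to0$, the curve $G_{\eta_t}(s)$ tends to the semicircle $i\pi(e^{-is}-1)$, in agreement with the free-fermion arcs found there.

## VI. Pbc TASEP away from half filling

This section proves Theorem 3. By particle–hole symmetry we may take $\rho_\infty<1/2$. Put $\rho=N/L$ and $\chi=\rho(1-\rho)$. All estimates are uniform for $\rho$ near $\rho_\infty$.

The map $\xi=\rho\log w+(1-\rho)\log z$ has its only critical point at $w=-\rho$. It has an inverse $w(\xi)\sim e^\xi$ on
$$\operatorname{Re}\xi>\xi_c=\rho\log\rho+(1-\rho)\log(1-\rho).$$
The boundary line is mapped to a figure eight, whose right loop is $|\operatorname{Im}\xi|\le\pi\rho$. The inverse is analytic across this line, except for square-root singularities at $\xi_c\pm i\pi\rho$ modulo $2\pi i$. It satisfies
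$$(\log y)'=\frac1{w+\rho},\qquad(w+\chi\log y)'=w+1-\rho.\tag{17}$$

We now redefine
$$\Lambda=\frac1{2\pi}\int_{-\pi\rho}^{\pi\rho}w(\xi+is)\,ds,\qquad F=\xi-\frac1{2\pi}\int_{-\pi\rho}^{\pi\rho}\log y(\xi+is)\,ds,\qquad\kappa=\frac{\Lambda'}{F'} .$$
Equivalently, $F$ is the average of $\log z$ over the arc. The mean value property in the right loop gives $\Lambda(\xi_c)=F(\xi_c)=0$. In Theorem 3(a), $T_k=L\Lambda(\xi)$ and $\kappa=\kappa(\xi)$, where $F(\xi)=\gamma+2\pi ik/L$.

For $Y=(-1)^{N-1}e^{L\xi}$, the midpoint rule turns Eq. (7) into
$$E=L\Lambda(\xi)+\delta w+o(1),\qquad L\gamma\equiv LF(\xi)-\delta\log y+o(1)\pmod{2\pi i}.\tag{18}$$
Here $\delta f$ is the sum of $f$ over the chosen roots off the arc (particles), minus its sum over the unchosen roots on the arc (holes).

### A. Spikes near the left end

We verify the three inputs of Sec. V for $t$ near $\pi$.

*Small $|Y|$.* Suppose $|Y|\le e^{L\xi_c}$. The $N$ roots in the filled right loop are equally spaced on a circle in the disc coordinate $wz^{(1-\rho)/\rho}$. By the mean value property, the sums of $w$ and of $\log|z|$ over them are $o(L)$.

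The circle $|z|=1-\rho$ separates the two loops and touches them only at $w=-\rho$. A Bethe solution has $\sum\log|z_j|=N\gamma\ge0$. So the roots in which it differs from the right loop satisfy $\sum|w+\rho|=o(L)$. Thus $E=o(L)$.

*Excitations.* Take $\xi$ in a bounded part of the half-line $[\xi_c,\infty)+i\pi$. The endpoints $w_\pm=w(\xi\pm i\pi\rho)$ are conjugate regular points, with $\operatorname{Im}w_+<0$. Hence
$$\Lambda'=\operatorname{Im}w_+/\pi<0,\qquad F'=1-\arg y_+/\pi>0,\qquad\kappa<0 .$$
At $\xi_c+i\pi$ the arc lies on the left loop, so $\Lambda<0$ and $\operatorname{Re}F<0$. Therefore $F=\gamma+i\pi$ has a solution with $\operatorname{Re}\xi>\xi_c$ and $\Lambda<0$. This defines the tips for $t$ near $\pi$. It also shows that the solutions with small $|Y|$ are at a distance of order $L$ from them.

Put $\mathcal G(s)=w(\xi+is)/\kappa(\xi)+\log y(\xi+is)$ and $h=\operatorname{Re}\mathcal G$. The definition of $\kappa$ gives, for every $\xi$,
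$$\mathcal G(\pi\rho)-\mathcal G(-\pi\rho)=2\pi i.\tag{19}$$
Along the curve of roots, $|w|^\rho|z|^{1-\rho}$ is constant and $|z|^2-|w|^2=1+2\operatorname{Re}w$. So $\log|y|$ decreases with $\operatorname{Re}w$. Since $\kappa<0$, so does $h$. By Eq. (17),
$$\partial_s\operatorname{Re}w=-\operatorname{Im}w\,\big(1+\chi|w+\rho|^{-2}\big).$$

Thus $h$ exceeds its endpoint value inside the arc and is below it outside. It crosses that value with nonzero slope. Define $\hat G(s)$ as $\mathcal G(s)$ minus its value at the nearer endpoint, with the sign reversed off the arc. Then Eq. (6) holds, and $\operatorname{Re}\hat G$ is at least a constant times the distance from $s$ to the endpoints. By Eq. (19) and compactness, both bounds persist for $\xi$ near the half-line.

*Normal curves.* Differentiating Eq. (19) in $\xi$ gives, on the half-line,
$$F'(\log\kappa)'=\frac{h'(-\pi\rho)-h'(\pi\rho)}{2\pi}>0 .$$
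So the normal curves with $t$ near $\pi$ cross the whole bounded range of $\operatorname{Re}\xi$ while staying near the half-line. Along them, $|\kappa|$ and $\operatorname{Re}F$ increase, and Eq. (15) holds.

The proofs of Proposition 2 and Theorem 2 now apply, with Eq. (18) in place of Lemma 3 and with $\Delta=0$. Two details change. First, the parity condition becomes equality of the numbers of particles and holes. It is met by adding excitations next to an endpoint, where $\hat G=o(1)$. Second, in the step after Eq. (16) we have
$$\delta w=m(w_+-w_-)+O(1)=2\pi im\Lambda'+O(1).$$
The limit set is the closure of $2\pi i\mathbb Z$ plus finite sums of values of $\hat G$. This proves part (a). ∎

### B. No spikes near the origin

Let $\gamma=0$. Choose integers $m$ such that $m^2/L$ has any prescribed positive limit, and put $\epsilon=2\pi m/L$. Start from the roots on the arc, and move each of the last $m$ forward by $m$ places.

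At $\xi_c\pm i\pi\rho+\theta$, for small $\theta$, we have
$$w+\rho\sim\pm i\sqrt{2\chi\theta},\qquad\log y=\log\tfrac\rho{1-\rho}\pm i\big(\pi-\sqrt{2\theta/\chi}\big)+O(\theta).$$
Set $\xi=\xi_c+\epsilon x$. Then, locally uniformly in $\operatorname{Re}x>0$,
$$LF-\delta\log y=\frac{\sqrt{2/\chi}}{3\pi}\,L\epsilon^{3/2}\Big[(x+i)^{3/2}+(x-i)^{3/2}+o(1)\Big].$$
The limit in brackets has a simple zero at $x=1/\sqrt3$, and $L\epsilon^{3/2}\to\infty$. Rouché's theorem gives a Bethe solution, and Proposition 1 gives an eigenvalue. By Eq. (18), it equals
$$E=L(\Lambda-\chi F)+\delta(w+\chi\log y)+o(1).$$

Averaging Eq. (17) over the arc gives $(\Lambda-\chi F)'=\Lambda=O(\epsilon^{3/2})$. The first term is therefore $O(L\epsilon^{5/2})=o(1)$. Equation (17) also shows that the second term is $im\epsilon\,(1-2\rho+O(\sqrt\epsilon))$. Hence
$$E=2\pi i(1-2\rho)\,m^2/L+o(1).$$
The spectrum contains $0$ and is invariant under conjugation, so part (b) follows. ∎

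## VII. Conclusion and Discussion

We have proved that the spikes survive every interaction $0<U\le1$, for the half-filled ring and for the open chain with $\alpha,\beta\in(1/2,1]$. Both cases reduce to one identity, Eq. (14). The reservoirs change the number of tips from $L$ to $L+1$ and shift them by $\Delta$, but they leave the limit set $K$ and the spike shapes $\Sigma_t$ unchanged.

For the Markov generator on the ring, Theorem 3(b) shows that no other limiting density in $(0,1)$ has bays of uniform depth along the whole boundary. At those densities we have treated only the two ends of the spectrum, and the rest of the boundary remains open. So do the remaining boundary rates and the partially asymmetric process.

## Appendix A: Bethe equations for pbc

Order the particles as $x_1>\dots>x_N>x_1-L$. For $Y\neq0$ put
$$\psi(x)=g^{-\sum_kx_k}\det\big[z_j^{x_k}y_j^{-k}\big].$$
By Eq. (7), $\psi(x_2,\dots,x_N,x_1-L)=\psi(x)$. Multiplying the entries of row $k$ by $w_j$ gives $g\psi(\dots,x_k+1,\dots)-\psi(x)$. If particle $k$ is blocked, this vanishes, because two rows become proportional. Summing over $k$ gives $H(g)^T\psi=E\psi$.

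Write $Y=(-1)^{N-1}\lambda^L$. For large $\lambda$ the roots are $\lambda\hat u+O(1)$, with $\hat u^L=(-1)^{N-1}$. For large $|g|$ and each choice of $N$ roots, Eq. (7) has a solution $\lambda\sim g$. The corresponding $\psi$ tend to the Slater determinants $\det[\hat u_j^{x_k}]$, which form a basis. So all eigenvalues are Bethe energies when $|g|$ is large.

The Bethe solutions form an algebraic set whose projection to $g\in\mathbb C^*$ is proper, because a bound on $\prod|z_j|$ bounds $Y$. Its image in the $(g,E)$ plane is therefore a closed algebraic set. The characteristic polynomial is monic in $E$, so every irreducible component of $\det(E-H(g))=0$ has infinitely many points with large $|g|$. Each component thus lies in that image. This proves the first claim of Proposition 1.

For the converse, the roots are analytic in $\lambda$ as long as $|Y|$ exceeds the modulus $N^N(L-N)^{L-N}/L^L$ of the nonzero critical value. The identity $\det(E-H(g))=0$ holds for large $\lambda$, and it extends to this region by analytic continuation.

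## Appendix B: Bethe equations for obc

Suppose that $P$ has simple roots $\pm u_j$. We work with functions of the $2^{L+2}$ sign choices of $(u_1,\dots,u_{L+2})$. Two such functions are $E$ and $\Pi=2^L\prod_ju_j/(ab)=\pm1$. Let $S_j$ reverse the sign of $u_j$, let $Q(u)=\prod_j(u-u_j)$, and define
$$\Gamma(f)=\sum_j\frac{f(u_j)}{Q'(u_j)}\,S_j .$$
Directly from the definition,
$$E\,\Gamma(f)=\Gamma(f)E+\Gamma(uf),\qquad\Gamma(f)\Pi=-\Pi\,\Gamma(f),\qquad\Gamma(f)\prod_jz_j=\Big(\prod_jz_j\Big)\Gamma(-yf).\tag{B1}$$
In the anticommutator of two such operators, the terms $S_iS_j$ with $i\ne j$ cancel. This leaves
$$\{\Gamma(f),\Gamma(\tilde f)\}=2(-1)^{L+1}\sum_{P(u)=0}\frac{uf(u)\tilde f(-u)}{P'(u)}.\tag{B2}$$

Put
$$f_{x,k}=\frac{(u^2-a^2)(u-b)}u\,w^{L-k}z^{x+k-1}.$$
On the roots of $P$,
$$f_{x,k}(u)f_{x',k'}(-u)=\pm B(u^2-a^2)\,w^{x'-1+k'-k}z^{x-1+k-k'}.$$
Suppose $x'\ge1$, $0\le k'-k\le x-1$ and $x+x'\le2L+1$. Then the right side is a polynomial of degree at most $2L+1$. By the residue theorem, Eq. (B2) vanishes, so the two operators anticommute. Residues at $0$ and $\infty$ also give
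$$\Gamma(f_{1,k})1=2E+k+a-(-1)^ka\Pi,\qquad0\le k\le L.\tag{B3}$$

For particles at $x_1>\dots>x_N$, define
$$\psi(x)=\Gamma(f_{x_1,1})\cdots\Gamma(f_{x_N,N})1,$$
evaluated at a sign choice with $\Pi=1$. Note that $\psi(\emptyset)=1$. By Eq. (B1), $E\psi(x)$ is a sum of $N+1$ terms. In the first $N$, one factor $f_{x_k,k}$ is multiplied by $w$. In the last, the function $1$ is replaced by $E+N/2$.

*Bulk.* We have $wf_{x,k}=f_{x+1,k}-f_{x,k}=f_{x+1,k-1}$. A particle that can hop therefore contributes $\psi(\dots,x_k+1,\dots)-\psi(x)$. A blocked particle contributes a term containing $\Gamma(f_{x_{k-1},k-1})^2=0$.

*Entry.* If site $1$ is empty, Eq. (B3) with $k=N+1$ turns the last term into $\frac12\psi(x,1)-\alpha\psi(x)$. If site $1$ is occupied, Eq. (B3) with $k=N$ shows that the last term vanishes.

*Exit.* Let $x_1=L$. On the roots of $P$,
$$Bu/w=(w+\beta)f_{L,1}=f_{L+1,1}+(\beta-1)f_{L,1}.$$
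So $\Gamma(Bu/w)$ anticommutes with the other factors, and we move it to the right. Since $P(\frac12)=-B/4$,
$$\Gamma(Bu/w)1=-\frac{B}{2Q(1/2)}=2\prod_jz_j .$$
We move this product back to the left with Eq. (B1), using $yf_{x,k}=f_{x,k-1}$. The two signs $(-1)^{N-1}$ cancel. The contribution is $2\big(\prod_jz_j\big)\psi(x_2,\dots,x_N)-\beta\psi(x)$.

Together with Eq. (8), these identities say that $g^{-\sum x_k}(2\alpha)^{-N}\psi(x)$ is an eigenvector of $H(g)^T$ with eigenvalue $E$. This proves the converse claim of Proposition 1.

Now let $B=\lambda^{2L+2}\to\infty$. One pair of roots is $O(\lambda^{-L-1})$. The others are asymptotic to $\lambda\hat u$, with $\hat u^{2L+2}=1$. Choose one $\hat u_j$ from each of the $L+1$ opposite pairs. The product $\prod\hat u_j$ takes two values, which split the choices into two halves of size $2^L$.

Fix one half. For each choice in it and for large $|g|$, Eq. (8) has a solution with $\lambda$ of order $g$. The sign of the small root is set by $\Pi=1$. In the limit,
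$$\lambda^{-x}\Gamma(f_{x,k})\to\Gamma_x=\sum_{j=1}^{L+1}\frac{\hat u_j^{L+x}}{\prod_{i\ne j}(\hat u_j-\hat u_i)}\,S_j .$$
As in Eq. (B2), $\{\Gamma_x,\Gamma_{x'}\}=\pm2\delta_{x+x',0}$ for $|x|,|x'|\le L$. Also $\Gamma_{-x}1=0$ for $1\le x\le L$.

Suppose that a nontrivial combination of the $2^L$ functions $\Gamma_{x_1}\cdots\Gamma_{x_N}1$ vanishes on the chosen half. Pick a term with the largest $N$, and apply $\Gamma_{-x_N}\cdots\Gamma_{-x_1}$. The result is a nonzero constant. But each $\Gamma_x$ exchanges the two halves, so the result also vanishes on one half. This is a contradiction.

The $2^L$ eigenvectors are therefore independent for large $|g|$. A bound on $\prod|z_j|$ bounds $B$. So the algebraic argument of Appendix A gives the first claim of Proposition 1 for all $g\ne0$. ∎
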